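# Binary response model with many weak instruments and a distribution-free first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probit control function model when the instruments are numerous and weak and the first-stage error has an unknown law that may vary with the instruments. We construct bias-corrected versions of the conditional maximum likelihood and nonlinear least squares estimators. With $K$ instruments, they are asymptotically normal when the concentration parameter $\mu_n^2$ grows faster than $\sqrt K$ and the largest leverage is $o(1/\log^2 n)$. With a functional instrument, they have the limiting distribution obtained by Seong (2022) for any divergent $\mu_n$, whereas that paper requires $\mu_n/n^{1/4}\to\infty$. Consistent standard errors are provided. A logarithmic restriction on leverage cannot be avoided: in a grouped design with $n/(\log n)^a$ strong instruments and $a<1/3$, no estimator converges uniformly at a polynomial rate.

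## 1 Introduction

The control function probit of Rivers and Vuong (1988) is a standard tool for binary outcomes with endogenous regressors. One of its attractions is that normality is needed only for the structural error given the first-stage error. The first-stage error itself may be skewed or heteroskedastic. With many weak instruments, however, its theory lags behind that of the linear model. There, jackknife estimators are asymptotically normal under heteroskedasticity when $\mu_n^2/\sqrt K\to\infty$ (Chao et al., 2012), and this condition is necessary for consistency (Mikusheva and Sun, 2022).

The closest work is Seong (2022), who regularizes the first stage and allows a function-valued instrument. Theorem 4 of that paper gives asymptotic normality if the regularization parameter $\alpha$ satisfies $\mu_n^2\alpha\to\infty$ and $\sqrt n\alpha\to0$. Together these force $\mu_n/n^{1/4}\to\infty$. The theorem also assumes homoskedastic normal errors, a source condition of order $3/2$, and an entropy condition.

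This paper modifies the two estimators studied there and obtains three results.

First, the modified estimators are asymptotically normal under the linear-model condition $\mu_n^2/\sqrt K\to\infty$, with up to $o(n/\log^2n)$ instruments in balanced designs. The first-stage errors are restricted only through moments, and different directions may have different strengths. Wald inference is valid without knowledge of those strengths.

Second, in Seong's functional setting the estimators have the same limit as in her theorem for every $\mu_n\to\infty$. The condition $\sqrt n\alpha\to0$ and the entropy condition are dropped. The order of the source condition falls to any number above $1/2$, or to any positive number if the instrument is bounded.

Third, the limit on the number of instruments is sharp up to the power of the logarithm. In particular, when $K$ is a fixed fraction of $n$, uniformly consistent estimation can be impossible even with strong instruments.

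To our knowledge, earlier theory does not cover these cases. Frazier et al. (2025) go below the $n^{1/4}$ rate in binary models, but with a fixed number of instruments. Cattaneo, Jansson and Ma (2019) correct nonlinear two-step estimators under strong identification and $K=O(\sqrt n)$. Newey and Windmeijer (2009) take the number of moments to be $O(\mu_n^2)$. Wang, Chan and Ye (2025) add nuisance functions to that framework and need them to be estimated faster than $n^{-1/4}$. Our first-stage estimate may converge at a logarithmic rate, and its error may exceed the signal.

The ingredients of our method have a history. Unbiased estimation of a polynomial approximation, and lower bounds by moment matching, were used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Koltchinskii and Li (2026) and Bonhomme et al. (2026) remove higher-order bias with independent copies of an estimate or of the data. Chang and Kuchibhotla (2026) use corrections of order $\log n$ to reach dimension $o(n/\log^2n)$ for smooth functionals of a mean. Split-sample instruments are due to Angrist and Krueger (1995), and Newey and Robins (2018) fit different nuisance functions on different subsamples. The new step is to control a correction of growing order on the scale set by weak identification, uniformly in the parameter. The lower bound uses a transcendence estimate for $\Phi$ of the type studied by Coman and Poletsky (2007), which we prove directly.

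Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Model

For $i=1,\dots,n$, let
$$
y_i=1\{W_i'\tau_0+Y_i'\beta_0\ge u_i\},\qquad Y_i=\gamma_i+V_i,\qquad u_i=\eta_i-V_i'\psi_0 .
$$
The regressor $Y_i\in\mathbb R^d$ is endogenous. The included regressor $W_i\in\mathbb R^{d_w}$, which may be absent, and the unknown reduced form $\gamma_i$ are functions of an exogenous variable $x_i$. We condition on $x_1,\dots,x_n$ except in Section 3.2. Everything other than $d$, $d_w$, the parameter space and the constants in the assumptions may depend on $n$.

Put $\delta=\beta+\psi$ and $\theta=(\tau',\beta',\delta')'\in\mathbb R^p$. For a candidate value $f$ of $\gamma_i$, define
$$
G_i(f)=(W_i',f',(Y_i-f)')',\qquad g_i=G_i(\gamma_i),\qquad t_i(\theta)=W_i'\tau+Y_i'\delta .
$$
Then $y_i=1\{g_i'\theta_0\ge\eta_i\}$ and $G_i(f)'\theta=t_i(\theta)-\psi'f$. Also $G_i(f)=g_i+R(f-\gamma_i)$, where $R=(0,I_d,-I_d)'$.

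We stack observations as rows of $W,Y,\Gamma,V$, and set $X=(W,\Gamma)$ with rows $X_i'$. Instrument strength is measured by
$$
\mu_n^2=\lambda_{\min}(X'X).
$$
The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the Euclidean, operator (or Hilbert space), Frobenius and $L^q$ norms. Positive constants $c,C$ may change from line to line.

**Example 1.** The instruments are indicators of $K$ groups of size $T$, such as judges or birth cohort cells. Then $\gamma_i$ is constant within groups and each leverage is $1/T$. The law of $V_i$ may differ across groups.

**Example 2.** As in Seong (2022), the instrument $Z_i$ is a curve and $\gamma_i=n^{-1/2}\Lambda_n\Pi_0Z_i$. The operator $\Pi_0$ is fixed, and the matrix $\Lambda_n$ sets the strength of each direction.

### 2.1 Bias with many weak instruments

Let $r(y,t)=w(t)\{y-\Phi(t)\}$. The weight is $w=\phi/\{\Phi(1-\Phi)\}$ for maximum likelihood and $w=\phi$ for nonlinear least squares. All results hold for both. If $\gamma_i$ were known, we would solve $\sum_ig_ir(y_i,g_i'\theta)=0$.

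The reduced form enters this equation twice. Inside $r$ it determines the control function, and regularization biases the equation. Outside $r$ it acts as an instrument, and regularization only affects precision. A single regularization parameter must compromise between these roles, so we fit them separately.

Noise in the fitted control function also causes bias, through every power of the estimation error. That bias depends on the unknown law of $V_i$. We avoid estimating this law by using products of independent fits, which are unbiased for powers of $\psi'\gamma_i$ when each fit is unbiased.

## 3 Estimator and Asymptotic Properties

### 3.1 Basic case: a growing number of instruments

#### 3.1.1 Estimator

Choose two $n\times n$ orthogonal projections that depend only on the exogenous variables. The projection $P$, of rank $K$, is used for the control function. The projection $\tilde P$, of rank $J\ge1$, is used for the instrument. We require
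$$
\operatorname{ran}W\subset\operatorname{ran}\tilde P\subset\operatorname{ran}P ,
$$
and write $h=\max_iP_{ii}$. In the usual many-instrument model, $\tilde P=P$ projects on all the instruments and $J=K$.

Assign each observation independently and uniformly to one of $L$ folds. Let $\ell(i)$ be the fold of $i$, and let $E_\ell$ be the diagonal indicator matrix of fold $\ell$. Write $P=QQ'$ with $Q'Q=I_K$, and set
$$
A_\ell=Q(Q'E_\ell Q)^{+}Q'E_\ell .
$$
Define $\tilde A_\ell$ from $\tilde P$ in the same way. The $i$th rows of $A_\ell Y$ and $\tilde A_\ell Y$, written $\hat\gamma_i^\ell$ and $\tilde\gamma_i^\ell$, are least squares predictions based on fold $\ell$ alone.

Let $M=L-2$ and $B\ge1$. Expand $s\mapsto r(y,t-s)$ in Chebyshev polynomials on $[-B,B]$ and truncate at degree $M$. Write the result as
$$
\tilde r(y,t;s)=\sum_{k=0}^M\mathsf r_k(y,t)s^k .
$$
For $b\ne\ell(i)$, define
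$$
\hat r_i^b(\theta)=\sum_{k=0}^M\mathsf r_k(y_i,t_i(\theta))\binom Mk^{-1}\sum_{|\mathcal T|=k}\ \prod_{\ell\in\mathcal T}\psi'\hat\gamma_i^\ell, \tag{3.1}
$$
where $\mathcal T$ ranges over subsets of the $M$ folds other than $\ell(i)$ and $b$. The estimator $\hat\theta$ is a zero in $\Theta$ of
$$
\hat m(\theta)=\frac1{L-1}\sum_{i=1}^n\sum_{b\ne\ell(i)}G_i(\tilde\gamma_i^b)\,\hat r_i^b(\theta), \tag{3.2}
$$
and is arbitrary if there is no zero. The inner sums in (3.1) are elementary symmetric polynomials, so all of them can be computed in $O(L^2)$ operations.

#### 3.1.2 Asymptotic Properties

**Assumption 1.**
(i) The pairs $(\eta_i,V_i)$ are independent across $i$, and $\eta_i\mid V_i\sim N(0,1)$.
(ii) $\mathbb EV_i=0$, $\Sigma_i=\mathbb EV_iV_i'\succeq cI_d$, and $\mathbb E|V_i|^q\le C_q$ for each $q$.
(iii) $|X_i|\le C$.
(iv) $\Theta$ is a closed ball containing the ball of radius $c$ around $\theta_0$.

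Let
$$
\omega_n=1+\sqrt J/\mu_n,\qquad \epsilon_n=\|(I-\tilde P)X(X'X)^{-1/2}\| .
$$

**Assumption 2.**
(i) $\mu_n^2/\sqrt J\to\infty$.
(ii) $\|(I-P)\Gamma\|\to0$ and $\omega_n\epsilon_n\to0$.
(iii) $\sqrt J\sum_i\{X_i'(X'X)^{-1}X_i\}^{3/2}\le C$.

Part (i) is equivalent to $\omega_n/\mu_n\to0$. If $\tilde P=P$ and the first stage is linear in the instruments, both quantities in (ii) are zero. Part (iii) holds if $X_i'(X'X)^{-1}X_i\le C/n$, which corresponds to the bounded normalized signal assumed by Seong (2022).

**Assumption 3.** $B\to\infty$, $L/(B\log n)\to\infty$, and $hL\log n\to0$.

Such $B$ and $L$ exist exactly when $h\log^2n\to0$. They can be chosen from the observed value of $h$. If $h=O(K/n)$, it suffices that $K=o(n/\log^2n)$.

Let $S=\operatorname{diag}\{(X'X)^{1/2},\sqrt nI_d\}$.

**Theorem 1.** Under Assumptions 1–3, with probability tending to one $\hat m$ has exactly one zero in $\Theta$. Moreover, $|S(\hat\theta-\theta_0)|=O_p(\omega_n)$, and hence
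$$
|\hat\theta-\theta_0|=O_p\big(\mu_n^{-1}+\sqrt J\mu_n^{-2}\big)=o_p(1).
$$

To describe the limit, put
$$
r_i=r(y_i,g_i'\theta_0),\qquad a_i=(w\phi)(g_i'\theta_0),\qquad\varepsilon_i=\psi_0'V_i .
$$
Let $\mathsf a=\operatorname{diag}(\mathbb Ea_i)$ and $N=\tilde P\mathsf aP$, and let $D$ have rows $\mathbb E[a_ig_i']$. Define $H=\sum_i\mathbb E[a_ig_ig_i']$ and
$$
\begin{aligned}
\Omega={}&\sum_i\mathbb E[r_i^2g_ig_i']+D'P\operatorname{diag}(\mathbb E\varepsilon_i^2)PD\\
&+R\sum_{i\ne j}\Big\{(\tilde P_{ji}^2\,\mathbb Er_i^2+N_{ji}^2\,\mathbb E\varepsilon_i^2)\Sigma_j+N_{ji}N_{ij}\Sigma_j\psi_0\psi_0'\Sigma_i\Big\}R' .
\end{aligned}\tag{3.3}
$$

**Theorem 2.** Under Assumptions 1–3, with $\mathcal W_n=H^{-1}\Omega H^{-1}$,
$$
\mathcal W_n^{-1/2}(\hat\theta-\theta_0)\overset d\to N(0,I_p).
$$

**Remark 1.** The first line of (3.3) is the usual two-step variance. The second is a many-instrument term of order $J$. It is negligible if $J=o(\mu_n^2)$ and dominates in the weakest direction if $J/\mu_n^2\to\infty$. The theorem gives a nondegenerate joint limit even when this term dominates in some directions and vanishes in others. Neither $B$, $L$ nor the realized folds enter $\mathcal W_n$.

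### 3.2 A functional instrumental variable

Let $Z_i=Z(x_i)$ take values in a separable Hilbert space $\mathcal H$. Write $\mathcal K=\mathbb E[Z_i\otimes Z_i]$, and let $(\hat\kappa_j,\hat\varphi_j)$ be the eigenpairs of its sample version $\mathcal K_n$. Set
$$
(\lambda,\bar\rho)=(n^{-1/2}\log^4n,\ 1).
$$
If $Z_i$ is bounded, one may instead take $(\lambda,\bar\rho)=(n^{-1}\log^5n,\ 1/2)$.

Let $P$ project on the score vectors $(\langle Z_i,\hat\varphi_j\rangle)_{i\le n}$ with $\hat\kappa_j\ge\lambda$. Let $\tilde P$ project on those with $\hat\kappa_j\ge\max(\alpha,\lambda)$. Take $B=\log n$ and $L=\lceil\log^3n\rceil$.

**Assumption 4.**
(i) The $(x_i,V_i,\eta_i)$ are iid with a fixed law, $d_w=0$, and $\mathbb E\|Z_i\|^4<\infty$. Assumption 1 holds conditionally on the $x_i$, with nonrandom constants.
(ii) $\gamma_i=n^{-1/2}\Lambda_nf_i$, where $f_i=(\langle Z_i,\pi_k\rangle)_{k\le d}$ is bounded, the $\pi_k\in\mathcal H$ are fixed, and $\mathbb Ef_if_i'$ is nonsingular.
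(iii) $\|\Lambda_n\|\le C\sqrt n$ and $\mu_{m,n}=1/\|\Lambda_n^{-1}\|\to\infty$.
(iv) Each $\pi_k$ lies in $\operatorname{ran}\mathcal K^\rho$ for some $\rho\in[0,\bar\rho]$ with $\|\Lambda_n\|^2\lambda^{1+2\rho}\to0$.

Whatever the strengths, the rate condition in (iv) holds for any $\rho>1/2$ under the first choice of $\lambda$, and for any $\rho>0$ under the second. If $\|\Lambda_n\|^2\lambda\to0$, no source condition is needed.

Let $\mathcal S_n=\operatorname{diag}(n^{-1/2}\Lambda_n,I_d)$ and $g_{0i}=(f_i',V_i')'$. Let $D_i^*$ be the componentwise $L^2$ projection of $a_ig_{0i}$ on the closure of $\{\langle Z_i,\varphi\rangle:\varphi\in\mathcal H\}$. With unconditional expectations, define
$$
H_0=\mathbb E[a_ig_{0i}g_{0i}'],\qquad
\mathcal J=\mathbb E[r_i^2g_{0i}g_{0i}']+\mathbb E[\varepsilon_i^2D_i^*D_i^{*\prime}],\qquad
\mathcal W_0=H_0^{-1}\mathcal JH_0^{-1}.
$$

**Theorem 3.** Suppose that Assumption 4 holds, $\alpha\to0$ and $\mu_{m,n}^2\alpha\to\infty$. Then
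$$
\mathcal W_0^{-1/2}\sqrt n\,\mathcal S_n'(\hat\theta-\theta_0)\overset d\to N(0,I_{2d}).
$$

**Remark 2.** The hypotheses of Seong (2022, Theorem 4) imply those of Theorem 3, after enlarging $\Theta$ to a ball. Under homoskedasticity, the second term of $\mathcal J$ equals $\mathbb E[\varepsilon_i^2]\,\mathcal C\mathcal C^*$, where $\mathcal C^*$ is the minimal solution of $\mathcal K^{1/2}\mathcal C^*=\mathbb E[Z_ia_ig_{0i}']$. Thus $\mathcal W_0$ is the covariance in that theorem, for either weight $w$. The correction has no first-order cost where the earlier result applies, and an admissible $\alpha$ now exists for every $\mu_{m,n}\to\infty$.

### 3.3 Estimation of Asymptotic Variances

Standard errors need only full-sample fits and the derivative of (3.2). Let $\hat V=(I-P)Y$ and $\hat t_i=G_i((PY)_i)'\hat\theta$, and put
$$
\hat r_i=r(y_i,\hat t_i),\quad\hat a_i=(w\phi)(\hat t_i),\quad\hat\varepsilon_i=\hat\psi'\hat V_i,\quad\hat g_i=G_i((\tilde PY)_i).
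$$
Let $\hat D$ have rows $\hat a_i\hat g_i'$, and let $\hat N=\tilde P\operatorname{diag}(\hat a_i)P$. Define $\hat H=-\partial\hat m(\hat\theta)/\partial\theta'$ and
$$
\hat\Omega=\sum_i\hat r_i^2\hat g_i\hat g_i'+\hat D'P\operatorname{diag}(\hat\varepsilon_i^2)P\hat D+R\sum_{i,j}\hat N_{ji}\hat N_{ij}\hat\varepsilon_i\hat\varepsilon_j\hat V_j\hat V_i'R' . \tag{3.4}
$$

**Theorem 4.** Suppose that Assumptions 1–3 hold and $\mathbb E\exp(c|V_i|^2)\le C$. Then $\hat{\mathcal W}=\hat H^{-1}\hat\Omega\hat H'^{-1}$ satisfies
$$
\mathcal W_n^{-1/2}\hat{\mathcal W}\mathcal W_n^{-1/2}\overset p\to I_p .
$$

Hence $t$ and Wald statistics for linear hypotheses, including the exogeneity hypothesis $\psi_0=0$, have their usual null limits. Under the same tail condition this also covers Section 3.2, because the proof of Theorem 3 verifies Assumptions 1–3.

### 3.4 A Limit on the Number of Instruments

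The linear model tolerates $K$ proportional to $n$, so one might suspect that the logarithm in Assumption 3 comes only from our method. The next result shows that some power of it is necessary.

Take Example 1 with $n=KT$, $T\ge2$, $d=1$ and $d_w=0$. Let $\mathcal P_{K,T}$ consist of the models with $\beta_0\in[1,2]$, $\psi_0=-\beta_0$, group means $\gamma\in[1/8,1/4]$, and $Y_i$ having density
$$
q_\gamma(v)=\phi(v)\{1+\gamma\sqrt e\sin v+\gamma^2(1-\sqrt e\cos v)\}. \tag{3.5}
$$
This density has mean $\gamma$ and variance one, and lies between $\phi/2$ and $2\phi$. The instruments are strong, since $\mu_n^2\ge n/64$. Assumptions 1 and 2 hold uniformly over the class.

**Theorem 5.** There is an absolute constant $C$ such that, for all $K\ge1$, $T\ge2$ and every estimator $\tilde\beta$,
$$
\sup_{\mathcal P_{K,T}}\mathbb P\big(|\tilde\beta-\beta_0|\ge e^{-CT^3\log^2T}\big)\ge\frac12 .
$$

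For fixed $T$, no estimator is uniformly consistent. For $T\le(\log n)^a$ with $a<1/3$, no estimator attains any polynomial rate. For $T/\log^2n\to\infty$, Theorems 1 and 2 give root-$n$ asymptotic normality along every sequence in the same class.

## 4 Conclusion

The control function probit admits Wald inference under the same condition on instrument strength as the linear model, without a parametric law for the first-stage error. The number of instruments may come within a squared logarithm of the sample size, and some logarithmic margin is necessary. We have not determined its exact exponent, which lies between $1/3$ and $2$. We make no claim of efficiency, and the finite-sample choice of $B$ and $L$ remains to be studied.

## Appendix: Proofs

### A.1 Notation and preliminary bounds

A dot denotes $\partial/\partial t$, and $\partial$ denotes differentiation in $\theta$. Vectors $\nu=(\nu_\tau',\nu_\beta',\nu_\delta')'$ and $\nu_2$ in $\mathbb R^p$ are nonrandom and may depend on $n$. Put
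$$
v_i=1+|V_i|,\qquad\varpi_i^2=X_i'(X'X)^{-1}X_i+n^{-1},\qquad\chi=VR'\nu\in\mathbb R^n,
$$
$$
s(\nu)^2=|S\nu|^2+J|R'\nu|^2,\qquad\bar m(\theta)=\sum_i\mathbb E[g_ir(y_i,g_i'\theta)] .
$$
Assumptions 1 and 2 give
$$
|\nu|\le\frac{C|S\nu|}{\mu_n},\quad\|g_i'\nu\|_q\le C_q\varpi_i|S\nu|,\quad\sum_i\varpi_i^2\le C,\quad\max_i\varpi_i\le\frac C{\mu_n},\quad\sum_i\varpi_i^3\le\frac C{\mu_n\omega_n}. \tag{A.1}
$$
The last bound combines $\sum_i\varpi_i^3\le C/\mu_n$ with Assumption 2(iii). Since $\tilde PW=W$,
$$
|(I-\tilde P)\Gamma R'\nu|\le\epsilon_n\big(|W\nu_\tau+\Gamma\nu_\beta|+|\Gamma\nu_\delta|\big)\le C\epsilon_n|S\nu|. \tag{A.2}
$$

We have $\|g_i'\nu\|_4\le C\|g_i'\nu\|_2$. By Cauchy–Schwarz, there is therefore a $C_0$ such that
$$
\sum_i\mathbb E[(g_i'\nu)^21\{|V_i|\le C_0\}]\ge c|S\nu|^2 .
$$
On $\{|V_i|\le C_0\}$ the indices $g_i'\theta$, $\theta\in\Theta$, are bounded. Hence
$$
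\nu'H\nu\asymp|S\nu|^2,\qquad\sum_i\mathbb E[r_i^2(g_i'\nu)^2]\asymp|S\nu|^2,\qquad(\theta_0-\theta)'\bar m(\theta)\ge c|S(\theta-\theta_0)|^2 . \tag{A.3}
$$
The last inequality uses that $w(t)\{\Phi(t_0)-\Phi(t)\}(t_0-t)$ is nonnegative, and is at least $c(t_0-t)^2$ on bounded sets.

Define
$$
U=\sum_ig_ir_i+D'P\varepsilon+R\sum_{i\ne j}V_j\tilde P_{ji}r_i+R\sum_{i\ne j}V_jN_{ji}\varepsilon_i .
$$
Because $\mathbb E[r_i\mid V_i]=0$, the four terms are uncorrelated, and $\operatorname{Var}U=\Omega$. Also $\mathbb Er_i^2\ge c$, $\sum_{i\ne j}\tilde P_{ij}^2\ge J(1-h)$ and $\|N\|_F^2\le CJ$. Thus
$$
\nu'\Omega\nu\asymp s(\nu)^2,\qquad\|\Omega^{-1/2}S\|\le C,\qquad\|S^{-1}\Omega^{1/2}\|\le C\omega_n . \tag{A.4}
$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $\Xi_i$ are independent centered symmetric $K\times K$ matrices with $\|\Xi_i\|\le b$ and $\|\sum_i\mathbb E\Xi_i^2\|\le\sigma^2$, then
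$$
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big). \tag{A.5}
$$
Apply it to $(L1\{\ell(i)=\ell\}-1)Q_iQ_i'$, where $Q_i'$ is a row of $Q$, with $b=\sigma^2=Lh$. A union bound and Assumption 3 give $\max_\ell\|LQ'E_\ell Q-I\|=o_p(1)$.

We may therefore condition on an arbitrary sequence of partitions along which this maximum tends to zero. Then, uniformly in $\ell$ and for large $n$,
$$
A_\ell P=P,\qquad\|PE_\ell\|^2\le2/L,\qquad A_\ell A_\ell'\preceq2LP,\qquad\|A_\ell-LPE_\ell\|=o(\sqrt L). \tag{A.6}
$$
The same statements hold for $\tilde A_\ell$ and $\tilde P$, because the ranges are nested.

### A.2 Proofs of the theorems

**Proof of Theorem 1.** Apply Lemma 3(b) to the columns of $\Omega^{-1/2}$ and $S^{-1}$. By (A.4) and Assumption 2,
$$
\sup_{\theta\in\Theta}\|\Omega^{-1/2}\{\partial\hat m(\theta)-\partial\bar m(\theta)\}S^{-1}\|=O_p(\mu_n^{-1}+\epsilon_n)=o_p(\omega_n^{-1}). \tag{A.7}
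$$
Lemma 3(a) and (A.4) give $|S^{-1}\hat m(\theta_0)|=O_p(\omega_n)$. Since $\bar m(\theta_0)=0$, it follows from (A.3), (A.4) and (A.7) that, uniformly on $\Theta$,
$$
(\theta_0-\theta)'\hat m(\theta)\ge\{c-o_p(1)\}|S(\theta-\theta_0)|^2-O_p(\omega_n)|S(\theta-\theta_0)| .
$$
So all zeros satisfy $|S(\theta-\theta_0)|=O_p(\omega_n)$.

The ellipsoid $|S(\theta-\theta_0)|\le\sqrt{\omega_n\mu_n}$ lies in $\Theta$ for large $n$. With probability tending to one, the right side above is positive on its boundary. Brouwer's theorem then gives a zero inside.

Lemma 1 and Cauchy's estimate give $|\ddot r(y,t)|\le C(1+|t|)$. Since $\partial\bar m(\theta_0)=-H$, (A.1) yields
$$
\|S^{-1}\{\partial\bar m(\theta)+H\}S^{-1}\|\le C|S(\theta-\theta_0)|\sum_i\varpi_i^3\le\frac{C|S(\theta-\theta_0)|}{\mu_n\omega_n}.
$$
Combine this with (A.7) and $\|SH^{-1}\Omega^{1/2}\|\le C\omega_n$. For every fixed $C_1$,
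$$
\sup_{|S(\theta-\theta_0)|\le C_1\omega_n}\|\Omega^{-1/2}\partial\hat m(\theta)H^{-1}\Omega^{1/2}+I\|=o_p(1). \tag{A.8}
$$
Thus, with probability tending to one, the average of $\partial\hat m$ along a segment joining any two zeros is nonsingular. The two zeros must then coincide. ∎

**Proof of Theorem 2.** Integrate $\partial\hat m$ from $\theta_0$ to $\hat\theta$ and use (A.8). This gives
$$
\{I+o_p(1)\}\,\Omega^{-1/2}H(\hat\theta-\theta_0)=\Omega^{-1/2}\hat m(\theta_0).
$$
The right side converges to $N(0,I_p)$ by Lemmas 3(a) and 4. The matrix $\mathcal W_n^{-1/2}H^{-1}\Omega^{1/2}$ is nonrandom and orthogonal, so the result follows. ∎

**Proof of Theorem 3.** We first show that Assumptions 2 and 3 hold in probability. Theorem 2 then applies along every sequence of designs in sets whose probability tends to one, and hence unconditionally.

*Step 1: the assumptions.* We have $P_{ii}\le\|Z_i\|^2/(n\lambda)$ and $\max_i\|Z_i\|^2=o_p(\sqrt n)$. Under either choice of $\lambda$, therefore, $h=o_p(\log^{-4}n)$. This gives Assumption 3.

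The law of large numbers for $f_if_i'$ gives $\mu_n\asymp\mu_{m,n}$ and $\varpi_i^2\le C/n$. Also $J\le\operatorname{tr}\mathcal K_n/\alpha=o_p(\mu_n^2)$. Hence Assumptions 2(i) and 2(iii) hold, and $\omega_n\to1$ in probability.

Let $\mathcal R$ project on the orthogonal complement of the eigenfunctions retained in $P$. For $\varphi\in\mathcal H$, the vector $Z\varphi=(\langle Z_i,\varphi\rangle)_i$ satisfies
$$
n^{-1}|(I-P)Z\varphi|^2\le\lambda\|\mathcal R\varphi\|^2. \tag{A.9}
$$
The corresponding bound for $\tilde P$ gives $\epsilon_n^2=O_p(\max(\alpha,\lambda))=o_p(1)$.

Let $\varphi$ be a unit vector in $\operatorname{ran}\mathcal R$. Under the first choice of $\lambda$, Jensen's inequality and $\|\mathcal K_n-\mathcal K\|=O_p(n^{-1/2})$ give
$$
\|\mathcal K^\rho\varphi\|\le\|\mathcal K\varphi\|^\rho\le(\lambda+\|\mathcal K_n-\mathcal K\|)^\rho=O_p(\lambda^\rho).
$$
For the second choice we use Rudi, Canas and Rosasco (2013, Lemma 3.6 of the extended version). It states that if $\|Z_i\|\le1$ and $9n^{-1}\log(n/\iota)\le t\le\|\mathcal K\|$, then $\mathcal K+t\preceq2(\mathcal K_n+t)$ with probability at least $1-\iota$. After rescaling, this gives $\|\mathcal K^\rho\varphi\|\le\langle\varphi,\mathcal K\varphi\rangle^\rho\le(3\lambda)^\rho$ with probability tending to one.

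In both cases $\|\mathcal R\mathcal K^\rho\|=O_p(\lambda^\rho)$. By (A.9),
$$
\|(I-P)\Gamma\|^2=O_p(\|\Lambda_n\|^2\lambda^{1+2\rho})=o_p(1),
$$
which completes Assumption 2(ii).

*Step 2: the covariance.* The eigenvalues of $H_0$ and $\mathcal J$ are bounded away from zero and infinity. It suffices to show that $n^{-1}\mathcal S_n^{-1}H\mathcal S_n'^{-1}-H_0$ and $n^{-1}\mathcal S_n^{-1}\Omega\mathcal S_n'^{-1}-\mathcal J$ are $o_p(1)$.

Pass to a subsequence along which $(\theta_0,n^{-1/2}\Lambda_n)$ converges. The normalized conditional moments then converge uniformly in $x_i$, so we may replace them by their limits. The law of large numbers handles $H$ and the first term of (3.3). The second line of (3.3) contributes $O_p(J/\mu_n^2)=o_p(1)$.

For the remaining term, write $\mathbb E[a_ig_{0i}\mid x_i]=D_i^*+D_i^\perp$. Each component of $D_i^*$ is an $L^2$ limit of variables $\langle Z_i,\varphi\rangle$. So (A.9) gives $n^{-1}\|(I-P)D^*\|_F^2=o_p(1)$.

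A component $z_i$ of $D_i^\perp$ has $\mathbb Ez_i^2<\infty$ and $\mathbb EZ_iz_i=0$, and
$$
n^{-1}|Pz|^2\le\lambda^{-1}\Big\|n^{-1}\sum_iZ_iz_i\Big\|^2 .
$$
For bounded $Z_i$ the squared norm is $O_p(n^{-1})$. In general, truncate at $\|Z_i\|\le n^{1/4}$, which changes no summand with probability tending to one. The truncated mean has norm at most $n^{-1/4}\mathbb E[\|Z_i\|^2|z_i|]$. The variance of the truncated average is at most $n^{-1/2}\mathbb Ez_i^2$. So the squared norm is $O_p(n^{-1/2})$.

In either case it is $o_p(\lambda)$. Hence $n^{-1}\|P(D^*+D^\perp)-D^*\|_F^2=o_p(1)$. As $\mathbb E[\varepsilon_i^2\mid x_i]$ is bounded, the law of large numbers finishes the proof. ∎

**Proof of Theorem 4.** By (A.4), (A.8) and polarization, it suffices to prove $\nu'(\hat\Omega-\Omega)\nu=o_p(1)$ when $s(\nu)=1$. In that case $J|R'\nu|^2\le1$, $|R'\nu|\to0$ and $|\tilde P\chi|=O_p(1)$.

The tail condition gives $\max_i|(PV)_i|=O_p(\sqrt{h\log n})$ and $\max_iv_i=O_p(\sqrt{\log n})$. Theorem 1 gives $|\hat\delta-\delta_0|=O_p(\omega_n/\sqrt n)=O_p(n^{-1/4})$. The functions $r(y,\cdot)$ and $w\phi$ are Lipschitz. Therefore
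$$
\max_i\big\{|\hat V_i-V_i|+|\hat r_i-r_i|+|\hat a_i-a_i|+|\hat\varepsilon_i-\varepsilon_i|/v_i\big\}=o_p(1).
$$

We use three facts.

(F1) Let $\varsigma_i$ depend only on observation $i$, with $|\varsigma_i|\le Cv_i^2$. If $\max_i|\hat\varsigma_i-\varsigma_i|/v_i^2=o_p(1)$, then $\|P\operatorname{diag}(\hat\varsigma_i-\mathbb E\varsigma_i)P\|=o_p(1)$.

To see this for $\hat\varsigma=\varsigma$, truncate at a large multiple of $\log n$. With probability tending to one no term changes, and the means change uniformly by $o(1)$. Now apply (A.5) with $b=Ch\log n$ and $\sigma^2=Ch$, using $h\log^2n\to0$. The choice $\varsigma_i=v_i^2$ gives $\|P\operatorname{diag}(v_i^2)P\|=O_p(1)$, and the general case follows.

(F2) If $z$ and $A$ are nonrandom, $|z|+\|A\|\le C$ and $\operatorname{rank}A\le J$, then
$$
\operatorname{Var}(z'\chi)+\operatorname{Var}(\chi'A\chi)\le C(|R'\nu|^2+J|R'\nu|^4)\to0 .
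$$

(F3) If $z$ has independent entries and $\mathbb E|z|^2\le C$, then $\mathbb E|P(z-\mathbb Ez)|^2\le Ch$.

By (A.2), the vector $(\hat g_i'\nu)_i$ equals $(g_i'\nu)_i+\tilde P\chi$ plus a nonrandom vector of norm $o(1)$. By (F1), $\sum_iv_i^2(\hat g_i'\nu)^2=O_p(1)$. Up to $o_p(1)$, the first term of $\nu'\hat\Omega\nu$ is thus
$$
\sum_ir_i^2(g_i'\nu)^2+2\sum_ir_i^2(g_i'\nu)(\tilde P\chi)_i+\chi'\tilde P\operatorname{diag}(r_i^2)\tilde P\chi .
$$
The first sum has variance at most $C\sum_i\varpi_i^4\to0$. The second is $o_p(1)$ by (F3) and (F2). The third is $\sum_{i,j}\tilde P_{ji}^2\mathbb Er_i^2\,\mathbb E\chi_j^2+o_p(1)$ by (F1) and (F2).

Next, (F1) and (F3) give $|P\hat D\nu-PD\nu-N'\chi|=o_p(1)$. All three vectors lie in $\operatorname{ran}P$. By (F1) and (F2), the second term of $\nu'\hat\Omega\nu$ is
$$
\sum_i\mathbb E\varepsilon_i^2\Big\{(PD\nu)_i^2+\sum_jN_{ji}^2\,\mathbb E\chi_j^2\Big\}+o_p(1).
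$$

The third term is $\operatorname{tr}\{(\hat N\hat F)^2\}$, where $\hat F=P\operatorname{diag}(\hat\varepsilon_i\nu'R\hat V_i)P$. Let $F=P\operatorname{diag}(\mathbb E\varepsilon_i\chi_i)P$. By (F1), $\|\hat N-N\|=o_p(1)$ and $\|\hat F-F\|=o_p(|R'\nu|)$. Both $N$ and $\hat N$ have rank at most $J$. So the third term is $\operatorname{tr}\{(NF)^2\}+o_p(1)$.

These expressions sum to $\nu'\Omega\nu$ plus terms with $i=j$. Since $N_{ii}^2\le C\tilde P_{ii}P_{ii}$, those terms are $O(hJ|R'\nu|^2)=o(1)$. ∎

**Proof of Theorem 5.** In $\mathcal P_{K,T}$, the outcome $y_i$ is independent of $Y_i$ and equals one with probability $\Phi(\beta_0\gamma)$. By (3.5), the likelihood of a group is a linear combination of
$$
\gamma^j\Phi(\beta_0\gamma)^k,\qquad0\le j\le2T,\quad0\le k\le T,
$$
whose coefficients depend only on the data. Collect these $n_T=(2T+1)(T+1)$ functions in a vector $\mathbf u_{\beta_0}(\gamma)$.

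Let $\Upsilon$ be the uniform law on $[1/8,1/4]$, and let $\mathbf G=\int\mathbf u_1\mathbf u_1'\,d\Upsilon$. Lemma 5 gives $\lambda_{\min}(\mathbf G)\ge e^{-CT^3\log^2T}$. Set
$$
\beta_1=1+\frac{\lambda_{\min}(\mathbf G)}{Tn_T}\in(1,2],\qquad
\pi(\gamma)=1+\mathbf u_1(\gamma)'\mathbf G^{-1}\int(\mathbf u_{\beta_1}-\mathbf u_1)\,d\Upsilon .
$$
Each entry of $\mathbf u_{\beta_1}-\mathbf u_1$ is at most $T(\beta_1-1)$ in absolute value, and $|\mathbf u_1|\le\sqrt{n_T}$. Hence $|\pi-1|\le1$. By construction,
$$
\int\mathbf u_1\pi\,d\Upsilon=\int\mathbf u_{\beta_1}\,d\Upsilon .
$$
The entry $j=k=0$ shows that $\pi$ is a probability density with respect to $\Upsilon$.

Draw the group means independently from $\pi\,d\Upsilon$ when $\beta_0=1$, and from $\Upsilon$ when $\beta_0=\beta_1$. The two mixtures give the same law of the data. Every number is at distance at least $(\beta_1-1)/2$ from $1$ or from $\beta_1$. So under one of the mixtures the error is that large with probability at least $1/2$. The supremum over the class is at least this mixture probability. ∎

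### A.3 Lemmas

Assumptions 1–3 are in force in Lemmas 1–4, and $n$ is large.

**Lemma 1.** For $y\in\{0,1\}$, the function $r(y,\cdot)$ is analytic on $|\operatorname{Im}z|\le1$, where $|r(y,z)|\le C(1+|z|)$. If $|\operatorname{Im}t|\le1/4$, $|\operatorname{Re}s|\le B/2$ and $|\operatorname{Im}s|\le1/8$, then
$$
|\tilde r(y,t;s)-r(y,t-s)|\le(1+|t|)/n .
$$

*Proof.* For least squares, $r$ is entire and bounded on the strip. For maximum likelihood, $r(1,z)=\phi(z)/\Phi(z)$ and $r(0,z)=-r(1,-z)$. Write
$$
F(z)=\Phi(z)/\phi(z)=\int_0^\infty e^{zs-s^2/2}\,ds .
$$
For real $t$, the map $b\mapsto F(t+\mathrm ib)/F(t)$ is a characteristic function. The variance of its law is $(\log F)''(t)=1+(\log\Phi)''(t)\le1$. Its modulus is therefore at least $1-b^2/2\ge1/2$ for $|b|\le1$. This gives $|r(1,t+\mathrm ib)|\le2\phi(t)/\Phi(t)\le C(1+|t|)$.

Let $\mathcal E_u$ be the filled ellipse with semi-axes $B\cosh u$ and $B\sinh u$. A function analytic and bounded by $A$ on $\mathcal E_u$ has $k$th Chebyshev coefficient at most $2Ae^{-ku}$ in modulus (Trefethen, 2013, Theorem 8.1). The $k$th rescaled Chebyshev polynomial is bounded by $e^{ku}$ on $\mathcal E_u$.

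Use the first fact with $u=1/(2B)$. Then $B\sinh u<3/4$, so we may take $A=C(1+|t|+B)$. Use the second with $u=1/(4B)$, whose ellipse contains the stated rectangle. Summing over $k>M$ bounds the error by $CB^2e^{-M/(4B)}(1+|t|)$. Assumption 3 completes the proof. ∎

Write $\hat\gamma_i^\ell=\gamma_i+e_i^\ell+\xi_i^\ell$, where $e^\ell=(A_\ell-I)(I-P)\Gamma$ is nonrandom and $\xi^\ell=A_\ell V$. By (A.6) and $A_\ell=A_\ell E_\ell$,
$$
\max_{i,\ell}|e_i^\ell|\le(1+\sqrt{2Lh})\|(I-P)\Gamma\|\to0,\qquad L^{-1}\sum_\ell\|e^\ell\|_F^2\le6\|(I-P)\Gamma\|_F^2\to0 .
$$
Thus $\bar e_i=n^{-1}+L^{-1}\sum_\ell|e_i^\ell|$ satisfies $\sum_i\bar e_i^2\to0$.

**Lemma 2.** Let $\xi_i^{\mathcal T}=\prod_{\ell\in\mathcal T}\psi'\xi_i^\ell$. Then
$$
\hat r_i^b(\theta)=\sum_{\mathcal T}\binom M{|\mathcal T|}^{-1}c_{i\mathcal T}^b(\theta)\,\xi_i^{\mathcal T},
$$
where $\mathcal T$ excludes $\ell(i)$ and $b$, and $c_{i\mathcal T}^b$ is random only through observation $i$. For each fixed multi-index $\mathbf j$, uniformly on $\Theta$,
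$$
|\partial^{\mathbf j}c_{i\mathcal T}^b|\le C\,32^{|\mathcal T|}v_i^{1+|\mathbf j|},
$$
$$
|\partial^{\mathbf j}\{c_{i\emptyset}^b-r(y_i,g_i'\theta)\}|+|\partial^{\mathbf j}\{c_{i\{\ell\}}^b+\dot r(y_i,g_i'\theta)\}|\le C\bar e_iv_i^{1+|\mathbf j|}.
$$

*Proof.* Allow complex $\theta$ within distance $c_0/v_i$ of $\Theta$. For small $c_0$, we have $|\operatorname{Im}t_i(\theta)|\le1/4$ and $|\operatorname{Im}\psi'\gamma_i|\le1/16$. Let $c_{ik}$ be the Taylor coefficients of $\tilde r(y_i,t_i(\theta);\cdot)$ at $\psi'\gamma_i$. They are analytic in $\theta$. Lemma 1 and Cauchy's estimate on a disc of radius $1/16$ give
$$
|c_{ik}|\le C16^kv_i,\qquad|c_{i0}-r(y_i,g_i'\theta)|+|c_{i1}+\dot r(y_i,g_i'\theta)|\le Cv_i/n .
$$

As a function of the $M$ numbers $\psi'\hat\gamma_i^\ell$, (3.1) is symmetric and affine in each argument, and it equals $\tilde r$ on the diagonal. These properties determine it uniquely; it is the classical polar form of $\tilde r$. We may therefore replace $\mathsf r_k$ by $c_{ik}$ and $\hat\gamma_i^\ell$ by $e_i^\ell+\xi_i^\ell$ in (3.1).

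Expanding the products gives the stated representation, with $k=|\mathcal T|$ and
$$
c_{i\mathcal T}^b=\sum_{m=0}^{M-k}\binom{k+m}k c_{i,k+m}\operatorname*{ave}_{|\mathcal T'|=m}\prod_{\ell\in\mathcal T'}\psi'e_i^\ell .
$$
The average is over subsets of the remaining $M-k$ folds. Since $\binom{k+m}k\le2^{k+m}$ and $\max_{i,\ell}|e_i^\ell|\to0$, the sum is bounded by $C32^kv_i$. For $k\le1$, the terms with $m\ge1$ sum to at most $C\bar e_iv_i$.

This proves the bounds for $\mathbf j=0$ on the complex neighborhood. Cauchy's estimate in $\theta$ gives the others. ∎

**Lemma 3.**

(a) $\nu'\{\hat m(\theta_0)-U\}=o_p(s(\nu))$.

(b) $\sup_{\theta\in\Theta}|\nu'\{\partial\hat m(\theta)-\partial\bar m(\theta)\}\nu_2|=O_p\big((\mu_n^{-1}+\epsilon_n)\,s(\nu)\,|S\nu_2|\big)$.

*Proof.* Normalize $s(\nu)=1$.

*Step 1: decomposition.* We have
$$
\nu'G_i(\tilde\gamma_i^b)=g_i'\nu+\tilde e_i^b+(\tilde A_b\chi)_i,\qquad\tilde e^b=(\tilde A_b-I)(I-\tilde P)\Gamma R'\nu .
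$$
By (A.2) and (A.6), $L^{-1}\sum_b|\tilde e^b|^2\le C\epsilon_n^2$. Lemma 2 gives $\nu'\hat m=\sum_{k=0}^M\sum_{j=1}^4U_k^{(j)}$, where
$$
U_k^{(j)}=\frac1{(L-1)\binom Mk}\sum_b\ \sum_{|\mathcal T|=k,\ b\notin\mathcal T}\ \sum_{i:\ \ell(i)\notin\mathcal T\cup\{b\}}\zeta_i\,\xi_i^{\mathcal T}\times\begin{cases}1,&j=1,2,\\(\tilde A_b\chi)_i,&j=3,4.\end{cases}
$$
For $j=1$ and $j=2$, the coefficient $\zeta_i$ is respectively the mean and the centered part of $(g_i'\nu+\tilde e_i^b)c_{i\mathcal T}^b$. For $j=3$ and $j=4$, it is the mean and the centered part of $c_{i\mathcal T}^b$. Therefore
$$
\sum_i\mathbb E\zeta_i^2\le C^{k+1}(1+|\tilde e^b|^2)\quad(j=1,2),\qquad\max_i\mathbb E\zeta_i^2\le C^{k+1}\quad(j=3,4).
$$

*Step 2: bounds at every order.* We claim that, for each fixed $\mathbf j$ and uniformly on $\Theta$,
$$
\begin{aligned}
\|\partial^{\mathbf j}U_k^{(1)}\|_2+\|\partial^{\mathbf j}U_k^{(3)}\|_2&\le C^{k+1}(Lh)^{(k-1)/2}&&(k\ge1),\\
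\|\partial^{\mathbf j}U_k^{(2)}\|_2+\|\partial^{\mathbf j}U_k^{(4)}\|_2&\le C^{k+1}(Lh)^{k/2}&&(k\ge0),
\end{aligned}\tag{A.10}
$$
with $C$ independent of $k$ and $n$.

Differentiation produces at most $(k+1)^{|\mathbf j|}$ terms of the same form. In each, $\zeta_i$ may be differentiated and some factors $\psi$ are replaced by bounded nonrandom vectors. By Lemma 2, the argument for $\mathbf j=0$ covers all such terms. We absorb polynomial factors in $k$ into $C^{k+1}$, and use
$$
\binom Lk\Big/\binom Mk\le\frac{(k+1)(k+2)}2,\qquad\binom Mk\ge\frac Mk\quad(k\ge1).
$$

By (A.6), $\operatorname{Var}(\xi^\ell\psi)\preceq CLP$. Since the folds are independent, the covariance $\mathbf C_{\mathcal T}$ of $(\xi_i^{\mathcal T})_i$ is an entrywise product of $k$ such matrices. Schur's inequality $\|A\circ A'\|\le\|A\|\max_iA'_{ii}$, valid for positive semidefinite matrices $A$ and $A'$, gives
$$
\mathbb E(\xi_i^{\mathcal T})^2\le(CLh)^k,\qquad\|\mathbf C_{\mathcal T}\|\le CL(CLh)^{k-1}\quad(k\ge1).
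$$
Also $\operatorname{tr}\operatorname{Var}(\tilde A_b\chi)\le C|R'\nu|^2\|\tilde A_b\|_F^2\le CL$. We now treat the four types.

- For $j=1$, fix $b$. Sums with different $\mathcal T$ are orthogonal, and each has second moment at most $|\zeta|^2\|\mathbf C_{\mathcal T}\|$. Since $\binom Lk\binom Mk^{-2}\le C^k/L$, their weighted sum has second moment at most $C^{k+1}(Lh)^{k-1}(1+|\tilde e^b|^2)$. Apply Minkowski's inequality over $b$.

- For $j=2$, fix $b$ and $\mathcal T$. Given the folds in $\mathcal T$, the summands are independent and centered. The second moment is at most $(CLh)^k\sum_i\mathbb E\zeta_i^2$. Apply Minkowski's inequality over $b$ and $\mathcal T$.

- For $j=3$, sums with different sets $\mathcal T\cup\{b\}$ are orthogonal, and at most $k+1$ pairs $(b,\mathcal T)$ share a set. Each has second moment at most
$$
\max_i\zeta_i^2\cdot\operatorname{tr}\operatorname{Var}(\tilde A_b\chi)\cdot\|\mathbf C_{\mathcal T}\|\le C^{k+1}L^2(Lh)^{k-1}.
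$$
There are at most $L\binom Lk$ pairs, each with squared weight $(L-1)^{-2}\binom Mk^{-2}$.

- For $j=4$, fix $\mathcal T$ and condition on its folds. The sum over $b$ and $i$ consists of terms $\zeta_i\xi_i^{\mathcal T}(\tilde A_b)_{ii'}\chi_{i'}$ with $b=\ell(i')\ne\ell(i)$. The term $(i,i')$ can be correlated only with $(i',i)$. The second moment is thus at most
$$
C^{k+1}(Lh)^k|R'\nu|^2\sum_b\|\tilde A_b\|_F^2\le C^{k+1}L^2(Lh)^k .
$$
Divide by $(L-1)^2$ and apply Minkowski's inequality over $\mathcal T$.

This proves (A.10). For $U_0^{(3)}$, independence across $b$ and $\|\tilde A_b\|^2\le2L$ give
$$
\|U_0^{(3)}\|_2\le C|R'\nu|\max_b\big|(\mathbb Ec_{i\emptyset}^b)_i\big|, \tag{A.11}
$$
and likewise for its derivatives.

*Step 3: part (b).* We use the Sobolev inequality $\sup_\Theta f^2\le C\sum_{|\mathbf j|\le p}\int_\Theta(\partial^{\mathbf j}f)^2$. Since $Lh\to0$, the bounds (A.10) are summable in $k$. The derivative in direction $\nu_2$ of the sum of those terms is therefore uniformly $O_p(|\nu_2|)=O_p(|S\nu_2|/\mu_n)$.

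By Lemma 2, the derivative of $c_{i\emptyset}^b$ in direction $\nu_2$ is
$$
\dot r(y_i,g_i'\theta)\,g_i'\nu_2+O(|\nu_2|\bar e_iv_i^2).
$$
Further derivatives keep the factor $g_i'\nu_2$ in the first term and the factor $|\nu_2|\bar e_i$ in the second. By (A.11) and the Sobolev inequality, $U_0^{(3)}$ contributes $O_p(|R'\nu||S\nu_2|)=O_p(|S\nu_2|/\mu_n)$.

By Cauchy–Schwarz, the directional derivative of the nonrandom term $U_0^{(1)}-\nu'\bar m$ is at most $C(\epsilon_n|S\nu_2|+|\nu_2|)$ in absolute value. This proves (b).

*Step 4: part (a).* At $\theta_0$ we have $\mathbb E[r_i\mid V_i]=0$. Lemma 2 and $\sum_i\bar e_i^2\to0$ then give $U_0^{(1)}=o(1)$ and, with (A.11), $U_0^{(3)}=o_p(1)$. By (A.10),
$$
\nu'\hat m(\theta_0)=U_0^{(2)}+U_1^{(1)}+U_0^{(4)}+U_1^{(3)}+o_p(1).
$$

In these four terms, replace in turn $\tilde e^b$ by $0$, $c_{i\emptyset}^b$ by $r_i$, $c_{i\{\ell\}}^b$ by $-\dot r(y_i,g_i'\theta_0)$, $A_\ell$ by $LPE_\ell$, and $\tilde A_b$ by $L\tilde PE_b$. The bounds of Step 2 for these terms involve the smoothers only through $\|A_\ell\|$ and $\|\tilde A_b\|_F$. Applied to each difference, they give $o_p(1)$, because
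$$
\epsilon_n\to0,\quad\max_i\bar e_i\to0,\quad\|A_\ell-LPE_\ell\|=o(\sqrt L),\quad\|\tilde A_b-L\tilde PE_b\|_F=o(\sqrt{LJ}).
$$
Note that $\mathbb E[-\dot r(y_i,g_i'\theta_0)\mid V_i]=a_i$. Up to factors tending to one, the four terms become
$$
\sum_i\nu'g_ir_i,\qquad\sum_\ell\nu'D'(I-E_\ell)PE_\ell\varepsilon,\qquad\sum_{\ell(i)\ne\ell(j)}\chi_j\tilde P_{ji}r_i,\qquad\sum_{b\ne\ell}\chi'E_b\tilde P\mathsf a(I-E_b-E_\ell)PE_\ell\varepsilon .
$$
These differ from the four terms of $\nu'U$ only by the restrictions on folds. The differences are centered linear or off-diagonal bilinear forms. From $\|PE_\ell\|^2\le2/L$ and $\operatorname{rank}\tilde P=J$,
$$
\sum_\ell|E_\ell PE_\ell D\nu|^2\le\frac C{L^2},\qquad\sum_\ell\big(\|E_\ell\tilde PE_\ell\|_F^2+\|E_\ell NE_\ell\|_F^2\big)\le\frac{CJ}L,
$$
$$
\sum_{b\ne\ell}\|E_b\tilde P\mathsf a(E_b+E_\ell)PE_\ell\|_F^2\le\frac{CJ}{L^2}.
$$
As $\mathbb E\chi_j^2\le C/J$, the differences have variance $O(1/L)$. This proves (a). ∎

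**Lemma 4.** $\Omega^{-1/2}U\overset d\to N(0,I_p)$.

*Proof.* We use Lindeberg's replacement method for multilinear forms (see Rotar', 1979). Let $\nu'\Omega\nu=1$ and $z_i=(V_i',r_i)'$. Write
$$
\nu'U=\sum_il_i+\sum_{i\ne j}z_i'\mathbf M_{ij}z_j,\qquad l_i=\nu'g_ir_i+(PD\nu)_i\varepsilon_i .
$$
The block matrix $\mathbf M$ is symmetric with zero diagonal blocks. It satisfies $\|\mathbf M\|_F\le C\sqrt J|R'\nu|\le C$ and $\|\mathbf M\|\le C|R'\nu|\to0$. By (A.1) and $|(PD\nu)_i|\le C\sqrt h$, we have $\sum_i\mathbb E|l_i|^3\to0$.

Replace the vectors $(l_i,z_i)$ one at a time by centered Gaussian vectors with the same covariance. The statistic is affine in each vector. By Taylor's theorem and the fourth-moment bound for independent sums, the expectation of a smooth test function with bounded derivatives changes in total by at most
$$
C\sum_i\mathbb E|l_i|^3+C\sum_i\Big(\sum_j\|\mathbf M_{ij}\|_F^2\Big)^{3/2}\le o(1)+C\|\mathbf M\|\,\|\mathbf M\|_F^2\to0 .
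$$

After diagonalization, the Gaussian statistic is $\sum_k\{b_k\mathcal N_k+b_k'(\mathcal N_k^2-1)\}$ with independent standard normal $\mathcal N_k$. Here $\sum_k(b_k^2+2b_k'^2)=1$ and $\max_k|b_k'|\le C\|\mathbf M\|\to0$. Its log characteristic function is
$$
\sum_k\Big\{-\mathrm itb_k'-\tfrac12\log(1-2\mathrm itb_k')-\frac{t^2b_k^2}{2(1-2\mathrm itb_k')}\Big\}\to-\frac{t^2}2 .
$$
The Cramér–Wold device completes the proof. ∎

**Lemma 5.** Let $T\ge2$ and $F(z)=\sum_{k=0}^Tp_k(z)\Phi(z)^k$. Suppose that the polynomials $p_k$ have degree at most $2T$ and that their coefficients together form a unit vector. Then $\|F\|_{L^2(\Upsilon)}\ge e^{-CT^3\log^2T}$ for an absolute constant $C$.

*Proof.* Let $\varrho=C_1T\sqrt{\log T}$, where $C_1$ is a large absolute constant. In particular, $\varrho>\max(T,8)$.

*Step 1: a point where $F$ is not small.* Discard zero polynomials, and let $e^{b_k}$ be the largest absolute coefficient of $p_k$. Remove from $[\varrho,2\varrho]$ every $t$ for which $\mathrm it$ is within $T^{-2}$ of a zero of some $p_k$. There are at most $3T^2$ zeros, so this removes length at most $6$.

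For a remaining $t$ and a zero $z_0$, we have $1+|z_0|\le(2\varrho+2)T^2|\mathrm it-z_0|$. Each coefficient of $p_k$ is bounded by the modulus of its leading coefficient times $\prod(1+|z_0|)$. These facts give a lower bound for $|p_k(\mathrm it)|$, and the triangle inequality gives an upper bound. Together they show that $\log|p_k(\mathrm it)|=b_k+O(T\log\varrho)$.

From $\Phi(\mathrm it)=\frac12+\mathrm i(2\pi)^{-1/2}\int_0^te^{s^2/2}ds$, we get $\log|\Phi(\mathrm it)|=t^2/2+O(\log\varrho)$. Hence
$$
\log|p_k(\mathrm it)\Phi(\mathrm it)^k|=b_k+kt^2/2+O(T\log\varrho), \tag{A.12}
$$
with an implied constant that does not depend on $C_1$.

The function $s\mapsto\max_k(b_k+ks)$ has at most $T$ kinks. Remove also every $t$ for which $t^2/2$ is within $\varrho^2/(8T)$ of a kink. This removes length at most $\varrho/4$, so some $t$ survives.

Since the slopes are distinct integers, the largest value of $b_k+kt^2/2$ exceeds every other by at least $\varrho^2/(8T)=C_1^2T(\log T)/8$. For large $C_1$, (A.12) shows that one term of $F(\mathrm it)$ is at least $2T$ times every other in modulus. Because $\max_kb_k\ge-C\log T$,
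$$
|F(\mathrm it)|\ge e^{-CT\log\varrho}.
$$

*Step 2: passage to the interval.* The $j$th orthonormal Legendre polynomial for $\Upsilon$ is bounded by $\sqrt{2j+1}\,(2|16z-3|+1)^j$. So there is an absolute $C_2\ge4$ such that every polynomial $q$ of degree at most $m$ satisfies
$$
|q(z)|\le(C_2\varrho)^m\|q\|_{L^2(\Upsilon)}\qquad(|z|\le2\varrho).
$$

On $|z|\le C_2\varrho$ we have $|F(z)|\le A=e^{CT\varrho^2}$. Let $F_m$ be the Taylor polynomial of $F$ at zero of degree $m$. Cauchy's estimate bounds $|F-F_m|$ by $A2^{-m}$ on $|z|\le2\varrho$, and by $A(4C_2\varrho)^{-m}$ on $[1/8,1/4]$. Therefore
$$
e^{-CT\log\varrho}\le|F(\mathrm it)|\le(C_2\varrho)^m\|F\|_{L^2(\Upsilon)}+2A\,2^{-m}.
$$
Take $m=\lceil C_3T\varrho^2\rceil$, with $C_3$ large enough that the last term is at most half the left side. Then $\|F\|_{L^2(\Upsilon)}\ge e^{-CT\varrho^2\log\varrho}$, which is the claimed bound. ∎
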